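\documentclass[journal, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\col}{\operatorname{col}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\rea}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\PE}{\mathrm{PE}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Exact Number of Time-Invariant Filters that Preserve Excitation in Discrete-Time Dynamic Regressor Extension and Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of filters that dynamic regressor extension and mixing needs in order to preserve persistency of excitation is determined, for discrete-time regressions with $n$ outputs, $q\ge2$ parameters and bounded regressors. The filters are stable, linear and time-invariant, they are fixed before the regressor is known, and each may act on all outputs. The answer is $(n+1)(q-1)$, whereas the original procedure uses $q-n$. For every bank with fewer than $(n+1)(q-1)$ filters, even an infinite-dimensional or periodically time-varying one, some periodic, persistently exciting regressor makes the steady-state extended regressor singular at every step. An explicit infinite-dimensional bank of $(n+1)(q-1)$ filters gives exponential convergence for every bounded, persistently exciting regressor. For larger banks we bound the worst-case fraction of steps at which the estimator stalls, and find its optimal value for every $q$-th bank size.
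\end{abstract}

\section{Introduction}

A sharp limit on the Dynamic Regressor Extension and Mixing (DREM) procedure of Aranovskiy, Bobtsov, Ortega and Pyrkin \cite{ABOP} is established in this article. DREM stacks filtered copies of a regression and reduces the result to scalar regressions, whose common regressor is a determinant $\phi$. The estimates converge if and only if $\phi$ is not square integrable. Question Q1 of \cite{ABOP} asks whether this condition is weaker than persistency of excitation (PE) of the original regressor, and Remark R2 there gives one filter for which it is not. We ask whether the filters can be chosen, once and for all, so that it is.

Two kinds of positive results have been reported since. In the first, the regressor is given and almost every choice of linear time-invariant (LTI) filters is shown to work. This is proved in continuous time for identification with sums of sinusoids \cite{ABOBB}, and for $q+1$ complex first-order filters under a rank condition on the derivatives of the regressor \cite{YO}. In the second, the filters depend on the regressor. Kreisselmeier's extension preserves PE in this way \cite{AUKV}, and other schemes of this kind need only interval excitation; see \cite{ORA} and its references. None of these results provides one LTI bank that works for all PE regressors, or says how large it must be.

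We settle both points for discrete-time DREM \cite{BOB,OAPAB} with $n$ outputs, $q\ge2$ parameters and bounded regressors. The first contribution is a lower bound: \emph{no} stable, time-invariant or periodic bank of fewer than $(n+1)(q-1)$ filters preserves PE (Proposition~\ref{pro:low}). In particular, no such choice of the $q-n$ filters used in \cite{ABOP} does. Additional outputs increase the number of filters needed.

The second contribution is an explicit LTI bank of exactly $(n+1)(q-1)$ filters, each acting on all outputs, for which $\phi$ is PE if and only if the regressor is (Proposition~\ref{pro:up}). For this bank the answer to the discrete-time form of Q1 is affirmative. The bank is infinite-dimensional, which is unavoidable. Proposition~\ref{pro:frac} quantifies what further filters achieve.

The closest mathematical work concerns lossless rank condensers, which are finite families of matrices, few of which lose rank on any given subspace. Guruswami and Kopparty \cite{GK}, see also \cite{FG}, bound the number of rank losses by counting the zeros of a Wronskian, and we borrow this idea. Lower bounds over algebraically closed fields are given in \cite{BCDZ}. Here the signals are real, so the lower bound needs topology. Moreover, the maps are the shifts of one causal filter acting on infinite sequences, so there is no polynomial degree to limit the number of zeros. We replace it with the position of a basis of maximal weighted volume, using an exchange inequality in the spirit of valuated matroids \cite{DW}.

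Section~\ref{sec2} contains the lower bound and Section~\ref{sec3} the bank that attains it. Section~\ref{sec4} lists some open questions.\\

\noindent{\bf Notation} $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the induced matrix norm, and $\ell_2$ the space of square summable sequences. We put $V(x):=\prod_{1\le i<j\le q}(x_i-x_j)$. For a finite set $B\subset\zz$, $\Sigma(B)$ is the sum of its elements, and $B-b+j$ is the set obtained by replacing $b$ with $j$. Throughout, $n\ge1$ and $q\ge2$.

\section{A Lower Bound on the Number of Filters}
\label{sec2}

\subsection{The estimator and the PE condition}

Consider the regression
\[
y(k)=m(k)\theta,\qquad k=0,1,2,\dots,
\]
where $y(k)\in\rea^n$ and $m(k)\in\rea^{n\times q}$ are known and bounded, and $\theta\in\rea^q$ is unknown. We write $m\in\PE$ if, for some $T,\delta>0$ and all $k\ge0$,
\begin{equation}
\label{pe}
\sum_{j=k}^{k+T-1}m^\top(j)m(j)\ge\delta I_q .
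\end{equation}
The same definition is used for scalar sequences and, with $k\in\zz$, for two-sided ones.

A \emph{bank of $n_f$ filters} is an operator
\[
H[u](k)=\sum_{j=0}^{k}h(k,j)u(k-j),\qquad h(k,j)\in\rea^{n_f\times n},
\]
whose kernel, given for all $k,j\ge0$, does not depend on $m$. The bank is \emph{stable} if $\sup_k\sum_j\|h(k,j)\|<\infty$, and \emph{exponentially stable} if $\|h(k,j)\|\le c\alpha^j$ for some $c>0$ and $\alpha\in(0,1)$. It is \emph{$P$-periodic} if $h(k+P,j)=h(k,j)$, and LTI if this holds with $P=1$.

Put $M_e:=\col(m,H[m])$ and $Y_e:=\col(y,H[y])$, so that $Y_e=M_e\theta$. The number of rows of $M_e$ and a related integer are denoted
\[
L:=n+n_f,\qquad D:=L-q+1 .
\]
Since $M_e$ may be tall, we mix through its Gram matrix, as in \cite{YO}:
\[
\phi:=\sqrt{\det\{M_e^\top M_e\}},\qquad Z:=\adj\{M_e^\top M_e\}M_e^\top Y_e=\phi^2\theta .
\]
The estimator, with gains $\gamma_i>0$, is
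\begin{equation}
\label{est}
\hat\theta_i(k+1)=\hat\theta_i(k)+\frac{\gamma_i}{1+\gamma_i\phi^2(k)}\big[Z_i(k)-\phi^2(k)\hat\theta_i(k)\big].
\end{equation}
For square $M_e$ we have $\phi=|\det\{M_e\}|$, and \eqref{est} is the usual discrete-time DREM estimator. The errors $\tilde\theta:=\hat\theta-\theta$ satisfy
\[
\tilde\theta_i(k+1)=\frac{\tilde\theta_i(k)}{1+\gamma_i\phi^2(k)} .
\]
Hence a nonzero error tends to zero if and only if $\phi\notin\ell_2$, and it does so exponentially if $\phi\in\PE$.

We say that $H$ \emph{preserves PE} if $\phi\in\PE$ for every bounded $m\in\PE$. As $\phi$ is the product of the singular values of $M_e$,
\begin{equation}
\label{sv}
\phi\le\|M_e\|^{q-1}|M_ev|\qquad\text{for every unit vector }v\in\rea^q.
\end{equation}

\subsection{An example}
\label{subex}

Let $H$ be an LTI bank of any size with a rational transfer matrix, and let the polynomial $a(z^{-1})$ be a common denominator of its entries. Let $w$ vanish except at equally spaced instants, at which its first row runs cyclically through the coordinate vectors of $\rea^q$ and its other rows are zero. Take $m=a(z^{-1})w$.

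Both $m$ and $H[m]$ are responses of finite impulse response filters to $w$. If the spacing is large enough, then $m\in\PE$ and $M_e(k)$ never has more than one nonzero column. Thus $\phi\equiv0$, and no finite-dimensional LTI bank preserves PE.

This argument steers the state of the filters to zero, so it does not apply to general banks. For them the obstruction is topological, and it depends on the number of filters.

\subsection{A general result}

Let $\eta_D(x)$ be the sum of all monomials of degree $D$ in $x_1,\dots,x_q$. The next lemma is an instance of the Lusternik--Schnirelmann cup product argument. It uses only the basic properties of Stiefel--Whitney classes \cite{MS}.

\begin{lemma}
\label{lem:top}
Let $A_1,\dots,A_S:\rea^d\to\rea^L$ be linear maps, with $L\ge q$ and $D=L-q+1$. Assume that $V\eta_D^S$, reduced modulo $2$, contains a monomial all of whose exponents are less than $d$. Then there is a $q$-dimensional subspace of $\rea^d$ on which none of the $A_k$ is injective.
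\end{lemma}

\begin{proof}
Let $X=(\rea\mathrm{P}^{d-1})^q$ be the space of $q$-tuples of lines in $\rea^d$. Let $\xi_i$ be the tautological line bundle of the $i$-th factor, and $x_i$ its first Stiefel--Whitney class. Then
\[
H^*(X;\mathbb F_2)=\mathbb F_2[x_1,\dots,x_q]/(x_1^d,\dots,x_q^d),
\]
so the assumption says that $V\eta_D^S\ne0$ in this ring.

Let $U_k\subset X$ be the open set over which the bundle map
\[
\xi_1\oplus\dots\oplus\xi_q\to X\times\rea^L,\qquad (u_1,\dots,u_q)\mapsto A_k(u_1+\dots+u_q),
\]
is injective. Over $U_k$ its image has a complement of rank $L-q=D-1$, whose total class is $\prod_i(1+x_i)^{-1}$. The part of degree $D$ of this class is $\eta_D$, which therefore vanishes on $U_k$.

For $i<j$, let $U_{ij}$ be the open set where the $i$-th and $j$-th lines are not orthogonal. There, orthogonal projection is an isomorphism $\xi_i\cong\xi_j$, so $x_i-x_j$ vanishes on $U_{ij}$.

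A class that vanishes on an open set $U$ lifts to $H^*(X,U;\mathbb F_2)$. If the sets $U_k$ and $U_{ij}$ covered $X$, the product $V\eta_D^S$ would lift to $H^*(X,X;\mathbb F_2)=0$, a contradiction. Hence some point of $X$ lies in none of them. Its lines are pairwise orthogonal, and their span is the required subspace.
\end{proof}

\begin{proposition}
\label{pro:low}
Let $H$ be a stable, $P$-periodic bank with
\[
n_f<(n+1)(q-1).
\]
There is an $N$-periodic regressor $m$, with $N$ depending only on $n,q,P$ and with $\sum_{k=0}^{N-1}m^\top(k)m(k)=I_q$, such that the steady-state extended regressor
\[
\bar M_e(k):=\col\Big(m(k),\ \sum_{j=0}^\infty h(k,j)m(k-j)\Big)
\]
has rank less than $q$ for every $k$. Consequently $m\in\PE$ but $\phi(k)\to0$. If $H$ is exponentially stable, then $\phi\in\ell_2$, and no nonzero error $\tilde\theta_i$ tends to zero, whatever the gains.
\end{proposition}

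\begin{proof}
Adding zero filters, we may assume that $L=(n+1)q-2$, so that $D=nq-1$. Let $Q$ be the least power of two with $Q\ge n(q+P-1)$. Put $N_1:=Q+Q^2+\dots+Q^q$, and let $N$ be the largest multiple of $P$ not exceeding $N_1$. Then
\begin{equation}
\label{N}
n(N_1-N)\le n(P-1)\le Q-q .
\end{equation}

Modulo $2$ we have
\[
V\eta_D^{N_1}=V(x)\prod_{i=1}^q\eta_D\big(x_1^{Q^i},\dots,x_q^{Q^i}\big).
\]
All exponents in $V$ and in $\eta_D$ are less than $Q$. By uniqueness of base-$Q$ expansions, different choices of one monomial from each factor give different products, so nothing cancels.

Choose $\prod_ix_i^{q-i}$ from $V$, and choose the monomial $(x_1\cdots x_q)^n/x_i$ of $\eta_D$ in the $i$-th factor. In the resulting product the exponent of $x_i$ is
\[
q-i+nN_1-Q^i\le q-1+nN_1-Q<nN,
\]
by \eqref{N}. Hence $V\eta_D^{N_1}$ is not in the ideal $(x_1^{nN},\dots,x_q^{nN})$, and neither is its divisor $V\eta_D^N$.

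Identify $\rea^{nN}$ with the space of $N$-periodic sequences $u:\zz\to\rea^n$, and apply Lemma~\ref{lem:top} to the maps
\begin{equation}
\label{Ak}
A_ku:=\col\Big(u(k),\ \sum_{j=0}^\infty h(k,j)u(k-j)\Big),\qquad k=1,\dots,N.
\end{equation}
Take as columns of $m$ an orthonormal basis of the subspace it provides. Then $\bar M_e(k)$ is rank deficient for $1\le k\le N$. Since $P$ divides $N$, the same is true for every $k$.

Finally, $\|M_e(k)-\bar M_e(k)\|\le\sum_{j>k}\|h(k,j)\|$. This tends to zero by stability and periodicity, and does so exponentially if $H$ is exponentially stable. The remaining claims follow from \eqref{sv}.
\end{proof}

For $n=1$, $q=2$ and $P=1$ the proof gives $N=6$. Thus every single stable LTI filter is defeated by a regressor of period six.

\subsection{Discussion}

The following remarks describe the scope of Proposition~\ref{pro:low}.

\begin{itemize}
\item[R1.] A different mixing step does not help. Choose kernel vectors $v_k\neq0$ of $\bar M_e(k)$, $1\le k\le N$. After multiplying $m$ on the right by a generic orthogonal matrix, all entries of all the $v_k$ are nonzero. Then no linear combination of the rows of $\bar M_e(k)$ isolates any one parameter, at any step.

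\item[R2.] The bound applies to the partially monotonic regressions $y=m\psi(\theta)$, $\psi(\theta)\in\rea^p$, of \cite[Section III]{ABOP}, with $p$ in place of $q$. There the extended regressor is split as $[M_g\ M_b]$, and the estimator is driven by $\det\{M_b^\perp M_g\}$, where $M_b^\perp M_b=0$. A kernel vector $\col(v_g,v_b)$ as in R1 gives $M_b^\perp M_gv_g=0$ with $v_g\ne0$. Hence, for some PE regressor, this determinant vanishes identically in steady state whenever $n_f<(n+1)(p-1)$. This includes the value $n_f=p-n$ prescribed there.

\item[R3.] The bound also holds for continuous-time stable LTI filters whose outputs are sampled with period $T_s$. Apply Lemma~\ref{lem:top} to the sampled steady-state responses on an $nN$-dimensional space of trigonometric polynomials of period $NT_s$ and frequencies at most $\pi/T_s$. This gives a PE sum of sinusoids whose steady-state determinant vanishes at every sampling instant.
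\end{itemize}

Periodicity of the bank cannot be dropped from Proposition~\ref{pro:low}. With aperiodic filters, the square scheme of \cite{ABOP} can be made to converge for all PE regressors, although no rate is claimed.

\begin{proposition}
\label{pro:ltv}
For $n=1$ there is an exponentially stable, time-varying bank of $q-1$ filters such that $\phi\notin\ell_2$ for every bounded $m\in\PE$.
\end{proposition}

\begin{proof}
A block of type $T\ge q$ starts with $T$ idle steps, in which the filters output zero. These are followed by one stage of $T$ steps for each set $J=\{j_1<\dots<j_{q-1}\}$ of idle instants of the block. During that stage the $i$-th filter outputs $2^{-(k-j_i)}u(j_i)$. Concatenate blocks so that every type occurs infinitely often.

Let $m$ satisfy \eqref{pe}, and consider a block of type $T$, of length $K$. Define the cofactor vector $c_J$ by $\det\{\col(x,m(j_1),\dots,m(j_{q-1}))\}=xc_J$ for all row vectors $x$. By \eqref{pe}, stage $J$ contributes at least $4^{-(q-1)K}\delta|c_J|^2$ to $\sum\phi^2$. By the Cauchy--Binet formula, $\sum_J|c_J|^2$ is the sum of the principal minors of order $q-1$ of the Gram matrix of the idle steps, which is at least $\delta^{q-1}$. Each of the infinitely many blocks of type $T$ thus contributes at least $4^{-(q-1)K}\delta^q$.
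\end{proof}

\section{A Filter Bank that Attains the Bound}
\label{sec3}

In this section $n_f\ge(n+1)(q-1)$, which is the same as $D\ge nq$. We fix
\begin{equation}
\label{rho}
0<\rho\le2^{-8qD},\qquad \lambda:=\ln(1/\rho).
\end{equation}

\subsection{Proposed bank}
\label{subbank}

Given a signal $w$ with $n$ rows $w_0,\dots,w_{n-1}$, arrange the rows in a single sequence
\begin{equation}
\label{ser}
s(nk-a):=w_a(k),\qquad 0\le a<n .
\end{equation}
For $0\le i<n$, let $\pi_i$ be the polynomial of degree $n-1$ that equals $\rho^{-i^2}$ at $i$ and vanishes at the other points of $\{0,\dots,n-1\}$. For $n\le i<L$, let $\pi_i(j):=j^i$. Together they form a basis of the polynomials of degree less than $L$. Let $G$ be the causal LTI operator with outputs
\begin{equation}
\label{G}
G[w]_i(k):=\sum_{j\ge0}\pi_i(j)\,\rho^{j^2}s(nk-j),\qquad 0\le i<L .
\end{equation}
Write $G=\col(G_0,G_1)$, where $G_0$ has $n$ outputs. The proposed bank is
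\begin{equation}
\label{H}
H:=G_1G_0^{-1}.
\end{equation}
For $n=1$ its transfer functions are simply
\[
H_i(z)=\frac{\sum_{j\ge0}j^i\rho^{j^2}z^{-j}}{\sum_{j\ge0}\rho^{j^2}z^{-j}},\qquad i=1,\dots,n_f .
\]

To see that \eqref{H} is well defined, give causal matrix kernels $\kappa$ the submultiplicative norm $\max_i\sum_{a,t}2^t|\kappa_{ia}(t)|$. The terms $j<n$ of $G_0$ form the identity. For $i<n\le j$,
\[
|\pi_i(j)|\rho^{j^2}\le j^{n-1}\rho^{j^2-(n-1)^2}\le(2^{n-1}\rho)^j .
\]
So $G_0-I$ has norm at most $\sum_{j\ge1}(2^n\rho)^j<1$, and the Neumann series of $G_0^{-1}$ converges. The norm of $G_1$ is finite. Hence $H$ is causal and exponentially stable, and
\[
M_e=G[w],\qquad w:=G_0^{-1}[m].
\]

\subsection{Counting the singular instants}

In this subsection $s:\zz\to\rea^{1\times q}$ is a bounded, two-sided PE sequence. Call an integer $t$ \emph{singular} if there is $v\ne0$ such that
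\begin{equation}
\label{sing}
\sum_{j\le t}\pi(j)\,\rho^{(t-j)^2}s(j)v=0\quad\text{for all polynomials $\pi$ of degree less than $L$.}
\end{equation}
The matrix \eqref{G} is rank deficient at step $k$ exactly when $nk$ is singular.

The idea is to follow the $q$ past samples that dominate the sums \eqref{sing}. The sum of their indices grows by $q$ per unit of time on average, whereas each singular instant forces it to grow by at least $D$.

For a set $B$ of $q$ integers, let $\vol(B)$ be the absolute value of the determinant with rows $s(b)$, $b\in B$. For $\tau\in\rea$ define
\begin{equation}
\label{F}
F(B,\tau):=\ln\vol(B)-\lambda\sum_{b\in B}(\tau-b)^2
=\ln\vol(B)-\lambda\sum_{b\in B}b^2+2\lambda\tau\Sigma(B)-\lambda q\tau^2 .
\end{equation}
If $|\tau-t|\le\frac14$ for an integer $t$, we call $B$ \emph{optimal at $\tau$} if it maximizes $F(\cdot,\tau)$ among the $q$-element subsets of $\{j\le t\}$. Optimal sets have two elementary properties.

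\begin{itemize}
\item[(a)] By PE and the Cauchy--Binet formula, every PE window contains a set whose volume is at least a fixed positive constant. Volumes are also bounded above. Hence optimal sets exist, the optimal values are bounded below, and the elements of a set optimal at $\tau$ lie within a bounded distance of $\tau$. These bounds depend only on $\rho$, $q$, and the bound and PE constants of $s$.
\item[(b)] If $B$ and $B'$ maximize $F(\cdot,\tau)$ and $F(\cdot,\tau')$ over the same family of sets, and $\tau<\tau'$, then $\Sigma(B)\le\Sigma(B')$. This follows by adding the two optimality inequalities and using \eqref{F}.
\end{itemize}

For each integer $t$, fix sets $B_t^-$ and $B_t^+$ that are optimal at $t-\frac14$ and $t+\frac14$, respectively. By (b), $\Sigma(B_t^+)\ge\Sigma(B_t^-)$.

\begin{lemma}
\label{lem:new}
For every $t$ we have $\Sigma(B_{t+1}^-)\ge\Sigma(B_t^+)$. The inequality is strict if $t+1\in B_{t+1}^-$.
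\end{lemma}

\begin{proof}
Write $B=B_t^+$, $B'=B_{t+1}^-$, $e=t+1$ and $\tau=t+\frac14$. If $e\notin B'$, both sets are maximizers among the subsets of $\{j\le t\}$, and (b) applies.

Let $e\in B'$. Expand $s(e)$ in the basis $\{s(b)\}_{b\in B}$ by Cramer's rule, and insert the expansion in the determinant of $B'$. This gives
\[
\vol(B)\vol(B')\le\sum_{b\in B\setminus B'}\vol(B-b+e)\vol(B'-e+b).
\]
Hence, for some $b\in B\setminus B'$,
\[
F(B-b+e,\tau)+F(B'-e+b,\tau)\ge F(B,\tau)+F(B',\tau)-\ln q .
\]
The set $B'-e+b$ lies in $\{j\le t\}$, so $F(B'-e+b,\tau)\le F(B,\tau)$. Therefore $F(B-b+e,\tau)\ge F(B',\tau)-\ln q$. Optimality of $B'$ at $\tau+\frac12$ and \eqref{F} now yield
\[
0\ge F(B-b+e,\tau+\tfrac12)-F(B',\tau+\tfrac12)\ge-\ln q+\lambda\big[\Sigma(B-b+e)-\Sigma(B')\big].
\]
The bracket is an integer and $\lambda>\ln q$. Thus $\Sigma(B')\ge\Sigma(B-b+e)>\Sigma(B)$.
\end{proof}

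\begin{lemma}
\label{lem:wr}
If $t$ is singular, then $\Sigma(B_t^+)-\Sigma(B_t^-)\ge D$.
\end{lemma}

\begin{proof}
Put $\partial:=z\frac{d}{dz}$ and consider the following functions, holomorphic for $z\ne0$:
\[
f(z):=\sum_{j\le t}\rho^{j^2}z^js(j),\qquad
\mathcal W:=\det\{\col(f,\partial f,\dots,\partial^{q-1}f)\}.
\]
By \eqref{sing}, $fv$ vanishes to order at least $L$ at $z_0:=e^{2\lambda t}$. Taking $v$ as the first vector of a basis of $\rea^q$, we see that $\mathcal W$ vanishes at $z_0$ to order at least $L-(q-1)=D$.

Suppose that $\Sigma(B_t^+)-\Sigma(B_t^-)<D$. We will enclose $z_0$ in an annulus that contains fewer than $D$ zeros of $\mathcal W$.

On $[t-\frac14,t+\frac14]$, the optimal value plus $\lambda q\tau^2$ is a convex, piecewise affine function of $\tau$. Its slopes are $2\lambda$ times integers between $\Sigma(B_t^-)$ and $\Sigma(B_t^+)$, so it has fewer than $D$ breakpoints. Divide each of $[t-\frac14,t]$ and $[t,t+\frac14]$ into $D$ equal intervals. On each side, one of them has no breakpoint in its interior. Let $\tau_-<t<\tau_+$ be the midpoints of two such intervals, and let $B_\pm$ be optimal at $\tau_\pm$. Then $B_\pm$ remains optimal for $|\tau-\tau_\pm|\le\frac1{8D}$.

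Let $(B,\tau)$ be either of the pairs $(B_\pm,\tau_\pm)$. Write $B=\{b_1,\dots,b_q\}$, $R:=e^{2\lambda\tau}$ and $s(j)=\sum_ic_i(j)s(b_i)$. Then $f=\sum_i\rho^{b_i^2}f_i\,s(b_i)$, where
\[
f_i(z)=z^{b_i}\sum_{\nu\in\zz}\varepsilon_i(\nu)(z/R)^\nu,\qquad
\varepsilon_i(\nu):=c_i(b_i+\nu)\,\rho^{(b_i+\nu)^2-b_i^2}R^\nu,
\]
with the convention that $\varepsilon_i(\nu)=0$ if $b_i+\nu>t$. We have $\varepsilon_i(0)=1$, and we claim that
\begin{equation}
\label{eps}
|\varepsilon_i(\nu)|\le e^{-\lambda|\nu|/(4D)}\le4^{-q|\nu|}.
\end{equation}
Indeed, let $j=b_i+\nu\le t$ with $\nu\neq0$. If $j\in B$, then $c_i(j)=0$. Otherwise $|c_i(j)|=\vol(B-b_i+j)/\vol(B)$, and the first inequality is the statement $F(B-b_i+j,\tau')\le F(B,\tau')$ at $\tau'=\tau+\operatorname{sign}(\nu)/(8D)$. The second inequality follows from \eqref{rho}.

The Wronskian of $z^{a_1},\dots,z^{a_q}$ with respect to $\partial$ is $V(a)z^{a_1+\dots+a_q}$, up to a sign that depends only on $q$. By multilinearity, there is a constant $c\ne0$ such that, with $b=(b_1,\dots,b_q)$,
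\[
\mathcal W(z)=c\,z^{\Sigma(B)}\sum_{\nu\in\zz^q}\frac{V(b+\nu)}{V(b)}\prod_{i=1}^q\varepsilon_i(\nu_i)(z/R)^{\nu_i}.
\]
The term $\nu=0$ of the sum equals $1$. As the $b_i$ are distinct integers,
\[
\left|\frac{V(b+\nu)}{V(b)}\right|\le\prod_{i<j}(1+|\nu_i|+|\nu_j|)\le\prod_i2^{(q-1)|\nu_i|}.
\]
Note that $2^{q-1}4^{-q}\le\frac1{4q}$. By \eqref{eps}, on the circle $|z|=R$ the remaining terms have total modulus at most
\[
\Big(1+\frac{2}{4q-1}\Big)^q-1\le e^{4/7}-1<1 .
\]
So $\mathcal W$ has no zero on this circle, and its winding number along it is $\Sigma(B)$.

By the argument principle, the number of zeros of $\mathcal W$ in the annulus $e^{2\lambda\tau_-}<|z|<e^{2\lambda\tau_+}$, counted with multiplicity, is $\Sigma(B_+)-\Sigma(B_-)$. By (b), this is at most $\Sigma(B_t^+)-\Sigma(B_t^-)<D$. The annulus contains $z_0$, a contradiction.
\end{proof}

The two lemmas bound the density of singular instants by $q/D$. At the threshold $D=nq$ slightly more is needed, and this comes from causality.

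\begin{lemma}
\label{lem:count}
Let $S(K)$ be the number of singular integers in $[0,K)$. Then
\[
D\,S(K)\le qK+C\quad\text{for all }K\ge1,\qquad\text{and}\qquad \lim_{K\to\infty}\big[qK-D\,S(K)\big]=\infty,
\]
where $C$ depends only on $\rho$, $q$, and the bound and PE constants of $s$.
\end{lemma}

\begin{proof}
Let $E(K)$ be the number of $t\in\{1,\dots,K\}$ with $t\in B_t^-$. Summing the inequalities of Lemmas~\ref{lem:new} and \ref{lem:wr}, and using (b) and (a), we get
\[
D\,S(K)+E(K)\le\Sigma(B_K^-)-\Sigma(B_0^-)\le qK+C .
\]
It remains to show that $E(K)\to\infty$. Otherwise $B_{t+1}^-\subset\{j\le t\}$ for all large $t$. For $b\le t$ we have $(t+\frac34-b)^2-(t-\frac14-b)^2\ge\frac12$, whence
\[
F(B_{t+1}^-,t+\tfrac34)\le F(B_{t+1}^-,t-\tfrac14)-\frac{\lambda q}2\le F(B_t^-,t-\tfrac14)-\frac{\lambda q}2 .
\]
The optimal values would then tend to $-\infty$, contradicting (a).
\end{proof}

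\subsection{Main result}
\label{submain}

We return to one-sided regressors by a compactness argument. Fix $T,\delta,\mu>0$. Let $m^\nu$ be regressors that satisfy \eqref{pe} and $\|m^\nu(k)\|\le\mu$. Let $\phi^\nu$ be the corresponding determinants for the bank \eqref{H}, and let $k_\nu\to\infty$.

Along a subsequence, the shifts $m^\nu(k_\nu+\cdot)$ converge pointwise to a two-sided sequence $m^*$ with the same bound and PE constants. Let $w:=G_0^{-1}[m^*]$, where the convolution extends over the whole past, and define $s$ by \eqref{ser}. By dominated convergence, the shifted extended regressors converge pointwise to $G[w]$. Hence, along the subsequence and for each $k$,
\begin{equation}
\label{lim}
\phi^\nu(k_\nu+k)\to0\quad\Longrightarrow\quad nk\text{ is singular for }s .
\end{equation}

The sequence $s$ is bounded and PE, with constants that depend only on $T,\delta,\mu$ and the bank. Boundedness follows from stability of $G_0^{-1}$. For PE, let $|v|=1$. Among any $T$ consecutive steps there is a $k$ at which some entry of $m^*(k)v=G_0[w](k)v$ has modulus at least $\sqrt{\delta/(nT)}$. Choose $J$ so that the terms $j>J$ in \eqref{G} contribute at most half of this amount. Then $|s(nk-j)v|\ge c$ for some $0\le j\le J$, where $J$ and $c>0$ depend only on $T,\delta,\mu$ and the bank. Thus $s$ is PE with window $n(T+1)+J$ and level $c^2$, and Lemma~\ref{lem:count} applies to it.

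\begin{proposition}
\label{pro:up}
Let $n_f\ge(n+1)(q-1)$, and let $H$ be the exponentially stable LTI bank \eqref{H}, with $\rho$ as in \eqref{rho}. For every bounded regressor,
\[
m\in\PE\quad\Longleftrightarrow\quad\phi\in\PE .
\]
For this bank, the PE constants of $\phi$ depend only on the bound and the PE constants of $m$, and the condition $\phi\notin\ell_2$ is strictly weaker than $m\in\PE$.

Consequently, the least number of filters in a stable LTI (or periodic) bank that preserves PE is exactly $(n+1)(q-1)$.
\end{proposition}

\begin{proof}
Suppose that, for some $T,\delta,\mu$, the determinants have no common PE constants. Then there are regressors $m^\nu$ as above and times $k_\nu\ge\nu$ such that $\phi^\nu(k)\le1/\nu$ for $|k-k_\nu|\le\nu$. By \eqref{lim}, every multiple of $n$ is singular for the limit sequence $s$. Hence $D\,S(nK)\ge DK\ge qnK$ for all $K$, which contradicts the second claim of Lemma~\ref{lem:count}.

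Conversely, let $m\notin\PE$. There are arbitrarily long windows on which $|m(k)v|$ is arbitrarily small, for a unit vector $v$ depending on the window. By exponential stability, $|M_e(k)v|$ is arbitrarily small on their second halves. So $\phi\notin\PE$, by \eqref{sv}.

For strictness, take a bounded PE regressor and set it to zero on the intervals $[4^i,2\cdot4^i)$. The new regressor is not PE. On $[3\cdot4^i,4^{i+1})$ the change in $M_e$ tends to zero uniformly as $i\to\infty$, so still $\phi\notin\ell_2$.

The last statement follows from the first and Proposition~\ref{pro:low}.
\end{proof}

\begin{remark}
If $T,\delta,\mu$ are known, a sufficiently long truncation of \eqref{H} works for all regressors with these constants. Indeed, the PE constants of $\phi$ are uniform over this class, and truncation changes $M_e$ by a uniformly small amount. When $T\ge N$ and $\delta\le\mu^2$, the class contains a multiple of the regressor of Proposition~\ref{pro:low}. For such a class, $(n+1)(q-1)$ is therefore also the exact number of finite impulse response LTI filters needed.
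\end{remark}

\subsection{Beyond the threshold}

Further filters reduce the fraction of steps at which the estimator \eqref{est} stalls. Its worst-case value is
\[
\beta(H):=\sup_{m}\ \lim_{\epsilon\downarrow0}\ \limsup_{K\to\infty}\frac{\#\{0\le k<K:\ \phi(k)<\epsilon\}}{K},
\]
where the supremum is over bounded PE regressors.

\begin{proposition}
\label{pro:frac}
Let $n_f\ge(n+1)(q-1)$. Every stable LTI bank of $n_f$ filters has $\beta(H)\ge n/\lceil D/q\rceil$, and the bank \eqref{H} has $\beta(H)\le nq/D$. In particular, if $q$ divides $n+n_f+1$, the minimum over such banks is
\[
\min_H\beta(H)=\frac{nq}{n+n_f-q+1}.
\]
\end{proposition}

\begin{proof}
Put $r:=\lceil D/q\rceil\ge n$. Let $Q>D$ be a power of two, and let $N:=\lceil(rQ+q)/n\rceil\ge Q$. Some monomial of $\eta_D$ has all its exponents at most $r$. As in the proof of Proposition~\ref{pro:low}, $V\eta_D^Q$ then contains, modulo $2$, a monomial with all exponents at most $rQ+q-1<nN$. Apply Lemma~\ref{lem:top} to the first $Q$ maps \eqref{Ak}. We obtain an $N$-periodic PE regressor for which $\bar M_e$ is rank deficient at $Q$ steps of each period, and $\phi$ tends to zero along these steps. So $\beta(H)\ge Q/N$, and $Q/N\to n/r$ as $Q\to\infty$.

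For the upper bound, fix a bounded $m\in\PE$. Let $C$ be the constant of Lemma~\ref{lem:count}, which is common to all its limit sequences $s$. Fix $K$. We claim that, for small enough $\epsilon$, every sufficiently late window of $K$ steps contains at most $(nqK+C)/D$ steps with $\phi<\epsilon$. Otherwise, take violating windows with $\epsilon\to0$ and starting times $k_\nu\to\infty$, and pass to a subsequence along which the offending steps occupy the same positions. Then \eqref{lim} gives a limit sequence with $D\,S(nK)>nqK+C$, contradicting Lemma~\ref{lem:count}. The fraction for $m$ is thus at most $nq/D+C/(DK)$, and $K$ is arbitrary.
\end{proof}

\section{Concluding Remarks and Future Research}
\label{sec4}

In discrete time, a stable LTI bank that is fixed in advance can preserve PE of all bounded regressors if and only if it has at least $(n+1)(q-1)$ filters. For a scalar output this is twice the number used in \cite{ABOP}. A smaller bank that gives convergence for all PE regressors, and is exponentially stable, must either depend on the regressor or vary aperiodically in time.

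The bank \eqref{H} shows that the bound is attained, but it is not a practical design. The parameter $\rho$ is very small, and the excitation level of $\phi$ is obtained by compactness. It would be useful to know whether a well-conditioned bank of the same size exists. The value of $\min_H\beta(H)$ when $q$ does not divide $n+n_f+1$ is also left open. Finally, the lower bound covers continuous-time filters only when their outputs are sampled. Whether it holds for a continuously updated estimator and arbitrary stable filters is not decided here.

\end{document}
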